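\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,parskip}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A direct existence proof for extended mean-field games with singular
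controls and non-linear jump impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denkert and Horst proved that extended mean-field games with multi-dimensional
singular controls have an equilibrium if the dynamics are Lipschitz, the jump
coefficient is bounded and path-independent, and the rewards are continuous and
grow at most quadratically apart from a superquadratic terminal penalty on the
control. We give a short proof of this theorem. Once the action of the control on
the state has been solved for path by path, the Kakutani--Fan--Glicksberg theorem
applies to the unconstrained game. No bounded velocity games, Lipschitz
approximations of controls or Skorokhod topologies are needed. We also recover
their existence theorem for games of parametrisations, which does not require
path-independence, and, under path-independence, the correspondence between the
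equilibria of the two games. Their assumption that the state moves monotonically
during a jump is not used.
\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes a continuum of small players, each of whom
reacts to the distribution of the others. The theory goes back to Huang, Malham\'e
and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. An equilibrium is a flow
of measures $\mu$ that is reproduced when a representative player responds
optimally to it. Lacker \cite{Lacker} obtained equilibria by applying the
Kakutani--Fan--Glicksberg theorem to laws of controlled processes. Fu and Horst
\cite{FH} and Fu \cite{Fu} developed this approach for singular controls whose
impact does not depend on the state. Cohen and Sun \cite{CS} use the same fixed
point theorem for stationary singular games in a linear programming formulation.

In the game of Denkert and Horst \cite{DH} the player chooses a non-decreasing
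$\R^l$-valued process $\xi$, pays for its increments at a rate $c(t,X,\xi)$, and
has the state
\[
dX_t=b(t,\mu_t,X_t,\xi_t)\,dt+\sigma(t,\mu_t,X_t,\xi_t)\,dW_t
+\gamma(t,X_{t-},\xi_{t-})\diamond d\xi_t .
\]
Here $\mu_t$ is the joint distribution of states and controls in the population,
and $\diamond$ is a Marcus-type integral. As $\gamma$ and $c$ depend on
$(X,\xi)$, it matters how a jump is traversed. This information is recorded by a
\emph{parametrisation}, a continuous version of $(X,\xi)$ that runs on a new
clock. Theorems 2.8 and 4.1 of \cite{DH} assert that the game of singular controls
and the game of parametrisations have equilibria. They require Lipschitz dynamics
with bounded $\gamma$, continuous rewards satisfying growth bounds, and a terminal
penalty of order $|\xi_T|^p$ with $p>2$. For singular controls, the state reached
by a jump must also be independent of the path taken. These are Assumptions
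\ref{A}, \ref{C} and \ref{B} below, respectively.

The proof in \cite{DH}, the only one we know of, proceeds by approximation. Games
with a bound on the velocity of $\xi$ are solved by Lacker's theorem. Their
equilibria are shown to be relatively compact for the weak $M_1$ topology, and a
limit is lifted to a parametrisation. To see that the limit is an equilibrium,
every deviation is approximated by Lipschitz controls. This takes a truncation,
two changes of time and the construction of a new Brownian motion. The return to
singular controls relies on the companion paper \cite{DH2}.

Our purpose is to prove both theorems without any approximating game. The argument
rests on three observations.

First, only the integral against $d\xi$ needs the new clock, and this integral is
pathwise. We keep the sum $L$ of the drift and diffusion terms in the original
time. The parametrised state is then a continuous deterministic function of $L$
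and the parametrised control, and $L$ solves an It\^o equation with functional
Lipschitz coefficients.

Second, this equation can be solved for any measure flow while the control and the
Brownian motion are held fixed. A deviation against one flow is therefore a
deviation against every other flow, and it never has to be approximated.

Third, because $p>2$, the second moment of an optimal control grows sublinearly in
that of the population. This yields a compact convex set that contains best
responses to all of its elements, with no constraint on the velocity. One
application of the fixed point theorem finishes the proof. Since all limits are
taken in spaces of continuous functions, the condition in \cite{DH} that the state
be monotone during a jump can be dropped.

Many of the ingredients are borrowed. Completing the graph of a control is due to
Bressan and Rampazzo \cite{BR} in the deterministic case. Time stretching was
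brought to singular stochastic control by Kushner and Martins \cite{KM} and used
for existence results in \cite{DM,BuR}; Cohen \cite{Cohen} relates it to the weak
$M_1$ topology. The fixed point scheme, including the device of solving the state
equation again with the same control and noise, follows \cite{Lacker,CDL}. The
process $L$, a compressed arc-length clock and the comparison with the zero
control all appear in the compactness arguments of \cite{DH}. Filling jumps with
cheapest paths is the idea of \cite[Theorem 3.4]{DH2}. Our contribution is to
combine these ideas so that the approximation becomes unnecessary. No result of
the papers just named is used. Besides standard stochastic calculus and weak
convergence, we quote three textbook theorems and state them where they are
needed.

Section \ref{sec:game} defines the game and states the main theorem. Section
\ref{sec:par} relates singular controls to parametrisations. The equilibrium is
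constructed in Section \ref{sec:mfg}, and Section \ref{sec:end} comments on the
scope of the proof.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the
sum of the absolute values of the components, and $\|\cdot\|$ for the supremum
norm of a path. Order and monotonicity are componentwise. The space
$\cP_2(\R^{d+l})$ carries the Wasserstein distance $\cW_2$, and
$\|\pi\|:=\cW_2(\pi,\delta_0)$. A \emph{flow} is a c\`adl\`ag map
$\mu:[0,T]\to\cP_2(\R^{d+l})$, and $\|\mu\|:=\sup_t\|\mu_t\|<\infty$. Image
measures are denoted by $\#$. Filtrations are given their usual augmentation, and
a Brownian motion on a filtered space is Brownian for that filtration. Constants
$C$ depend only on the data of the game and may change from line to line.

\section{The mean-field game}\label{sec:game}

We recall the game of \cite{DH}. Fix $T>0$ and $x_{0-}\in\R^d$. Let $D^0$ be the
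space of c\`adl\`ag paths $Z=(X,\xi):[0,T]\to\R^d\times\R^l$ with an additional
initial value $Z_{0-}$, equipped with the $\sigma$-algebra generated by the
coordinates. Let $\cP_2(D^0)$ be the set of laws with $\E\|Z\|^2<\infty$. The time
marginals of such a law form a flow, which we denote by the same letter.

\subsection{Singular controls and Marcus-type dynamics}

\begin{assumption}\label{A}
The functions $b(t,\pi,z)\in\R^d$, $\sigma(t,\pi,z)\in\R^{d\times m}$ and
$\gamma(t,z)\in\R^{d\times l}$ of $t\in[0,T]$, $\pi\in\cP_2(\R^{d+l})$ and
$z=(x,\xi)\in\R^{d+l}$ are continuous in $t$ and Lipschitz in the other variables,
uniformly in $t$. The function $\gamma$ is bounded.
\end{assumption}

For $\xi\le\xi'$, a \emph{jump path} for $(t,x,\xi,\xi')$ is a continuous pair
$(y,\zeta):[0,1]\to\R^d\times\R^l$ with $\zeta$ non-decreasing and
\begin{equation}\label{eq:jump}
\zeta_0=\xi,\qquad \zeta_1=\xi',\qquad
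y_u=x+\int_0^u\gamma(t,y_v,\zeta_v)\,d\zeta_v .
\end{equation}
Let $\psi(t,x,\xi,\xi')$ be the value of $y_1$ when $\zeta$ is affine.

\begin{assumption}\label{B}
Every jump path for $(t,x,\xi,\xi')$ satisfies $y_1=\psi(t,x,\xi,\xi')$.
\end{assumption}

\begin{definition}\label{def:control}
For a flow $\mu$, the set $\cA(\mu)\subseteq\cP_2(D^0)$ of admissible controls
consists of the laws of adapted processes $Z=(X,\xi)$, on a filtered probability
space with an $m$-dimensional Brownian motion $W$, such that $Z_{0-}=(x_{0-},0)$,
$\xi$ is non-decreasing, and
\begin{align}
X_t&=L_t+\int_0^t\gamma(s,Z_s)\,d\xi^c_s
+\sum_{0\le s\le t}\bigl(\psi(s,Z_{s-},\xi_s)-X_{s-}\bigr),\label{eq:X}\\
L_t&=x_{0-}+\int_0^t b(s,\mu_s,Z_s)\,ds+\int_0^t\sigma(s,\mu_s,Z_s)\,dW_s .
\label{eq:L}
\end{align}
Here $\xi^c$ is the continuous part of $\xi$.
\end{definition}

\subsection{Rewards and equilibria}

\begin{assumption}\label{C}
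The functions $f(t,\pi,z)\in\R$, $g(\pi,z)\in\R$ and $c(t,z)\in\R^{1\times l}$ are
continuous. There are $p>2$ and $C_1,\dots,C_4>0$ such that
\begin{gather*}
|f(t,\pi,z)|\le C_1(1+\|\pi\|^2+|z|^2),\qquad |c(t,z)|\le C_4(1+|z|),\\
-C_2(1+\|\pi\|^2+|x|^2+|\xi|^p)\le g(\pi,x,\xi)\le C_3(1+\|\pi\|^2+|x|^2-|\xi|^p).
\end{gather*}
\end{assumption}

The price of a jump is
\begin{equation}\label{eq:price}
C_{D^0}(t,x,\xi,\xi'):=\min\int_0^1c(t,y_u,\zeta_u)\,d\zeta_u ,
\end{equation}
where the minimum runs over all jump paths for $(t,x,\xi,\xi')$; it is attained by
Lemma \ref{lem:select}. The reward of $\eta\in\cA(\mu)$ is
\begin{equation}\label{eq:J}
J(\mu,\eta):=\E^\eta\Big[g(\mu_T,Z_T)+\int_0^Tf(t,\mu_t,Z_t)\,dt
-\int_0^Tc(t,Z_t)\,d\xi^c_t-\sum_{0\le t\le T}C_{D^0}(t,Z_{t-},\xi_t)\Big].
\end{equation}
It is well defined in $[-\infty,\infty)$, because
$|C_{D^0}(t,x,\xi,\xi')|\le C(1+|x|+|\xi|+|\xi'|)|\xi'-\xi|_1$. A law
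$\mu\in\cP_2(D^0)$ is a \emph{Nash equilibrium of the MFG of singular controls} if
\begin{equation}\label{eq:game}
\mu\in\cA(\mu)\qquad\text{and}\qquad J(\mu,\mu)\ge J(\mu,\eta)\quad
\text{for all }\eta\in\cA(\mu).
\end{equation}

\begin{remark}
This is the game (2.6) of \cite{DH}, where processes are realised on the canonical
space; one arrives there by taking the law of $(Z,W)$. Definition 2.7 of \cite{DH}
calls the pair $(y,\zeta)$ non-decreasing. We read this as a condition on $\zeta$,
since $\zeta$ determines $y$ and decreasing $y$ are expressly allowed in that
paper. Our assumptions are those of \cite{DH} without condition (A3), which asks
that each component of $y$ in \eqref{eq:jump} be monotone.
\end{remark}

The following theorem thus contains \cite[Theorem 2.8]{DH}. It is an immediate
consequence of Theorems \ref{thm:par} and \ref{thm:equiv} below.

\begin{theorem}\label{thm:main}
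If Assumptions \ref{A}, \ref{B} and \ref{C} hold, then there is a law
$\mu\in\cP_2(D^0)$ that satisfies \eqref{eq:game}.
\end{theorem}

From now on Assumptions \ref{A} and \ref{C} are in force. Assumption \ref{B} is
used only where it is named.

\section{Parametrisations of singular controls}\label{sec:par}

We first collect the deterministic facts about parametrised paths. We then show
that, under Assumption \ref{B}, singular controls and parametrisations lead to the
same optimisation problem.

\subsection{Parametrised paths}

A \emph{control curve} is a continuous non-decreasing map
$a=(\bar r,\bar\xi):[0,1]\to[0,T]\times\R^l$ with $a_0=0$ and $\bar r_1=T$. We
write the level sets of its clock as
\[
I_t:=\{u:\bar r_u=t\}=[r_{t-},r_t],\qquad t\in[0,T].
\]
The function $r$ is c\`adl\`ag and strictly increasing, with $r_{0-}=0$ and
$r_T=1$. For a continuous path $\bar Z=(\bar X,\bar\xi)$ we define
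$Z=\cS(\bar Z,\bar r)\in D^0$ by $Z_t:=\bar Z_{r_t}$ and $Z_{0-}:=\bar Z_0$. Then
$Z_{t-}=\bar Z_{r_{t-}}$.

For every bounded Borel function $h$ on $[0,1]$,
\begin{equation}\label{eq:split}
\int_0^{r_t}h_u\,d\bar\xi_u=\int_0^th_{r_s}\,d\xi^c_s
+\sum_{0\le s\le t}\int_{I_s}h_u\,d\bar\xi_u .
\end{equation}
Indeed, the set $\Delta$ of times $s$ for which $I_s$ is not a point is countable
and contains the jump times of $\xi$. The integral over $\{\bar r\in\Delta\}$ is
the sum. Elsewhere $u=r_{\bar r_u}$. As $\bar r$ maps the measure $d\bar\xi$ to
$d\xi$, the remaining integral is
$\int_{[0,t]\setminus\Delta}h_{r_s}\,d\xi_s=\int_0^th_{r_s}\,d\xi^c_s$.

\begin{lemma}\label{lem:Phi}
Let $a=(\rho,\zeta):[0,1]\to[0,T]\times\R^l$ be continuous with $\zeta$
non-decreasing, and let $w:[0,1]\to\R^d$ be bounded and Borel. The equation
$y_u=w_u+\int_0^u\gamma(\rho_v,y_v,\zeta_v)\,d\zeta_v$ has a unique solution
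$y=\Phi(a,w)$, and
\begin{equation}\label{eq:lip}
|\Phi(a,w)_u-\Phi(a,w')_u|\le e^{C|\zeta_u-\zeta_0|_1}\sup_{v\le u}|w_v-w'_v| .
\end{equation}
On the set of pairs $(a,w)$ with continuous $w$, both $y$ and the cost
$\int_0^1c(\rho,y,\zeta)\,d\zeta$ depend continuously on $(a,w)$ for the supremum
norm.
\end{lemma}

\begin{proof}
Picard iteration and Gronwall's inequality for the atomless measure
$\sum_id\zeta^i$ give existence, uniqueness and \eqref{eq:lip}.

Let $(a^n,w^n)\to(a,w)$. If $h^n\to h$ uniformly and $h$ is continuous, then
$\int_0^\cdot h^n\,d\zeta^n\to\int_0^\cdot h\,d\zeta$ uniformly. To see this,
replace $h^n$ and $h$ by one step function close to $h$ and use that the
variations of the $\zeta^n$ are bounded. Hence
\[
e^n:=\int_0^\cdot\gamma(\rho,y,\zeta)\,d\zeta
-\int_0^\cdot\gamma(\rho^n,y,\zeta^n)\,d\zeta^n\to0\quad\text{uniformly}.
\]
Since $y=\Phi(a^n,w+e^n)$, \eqref{eq:lip} gives $\Phi(a^n,w^n)\to y$. The same
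fact about integrals now gives the convergence of the costs.
\end{proof}

If $\theta:[0,1]\to[0,1]$ is continuous and non-decreasing with $\theta_0=0$, then
substitution and uniqueness give
\begin{equation}\label{eq:inv}
\Phi(a\circ\theta,w\circ\theta)=\Phi(a,w)\circ\theta ,
\end{equation}
and the cost along $a\circ\theta$ is the cost along $a$ on $[0,\theta_1]$. In
particular, $\Phi$ commutes with stopping.

\begin{lemma}\label{lem:select}
The minimum in \eqref{eq:price} is attained by a jump path that is a Borel
function of $(t,x,\xi,\xi')$.
\end{lemma}

\begin{proof}
Let $H$ be the set of non-decreasing $h:[0,1]\to[0,1]^l$ with $|h_u|_1=lu$. Its
elements are $l$-Lipschitz, so $H$ is compact. Each $h\in H$ defines a jump path
through $\zeta^i=\xi^i+(\xi'^i-\xi^i)h^i$.

Conversely, every jump path has the form $\zeta^i=\xi^i+(\xi'^i-\xi^i)k^i$ with
$k^i$ continuous and non-decreasing from $0$ to $1$. The path $k$ is constant
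wherever $\theta:=|k|_1/l$ is, so $k=h\circ\theta$ for some $h\in H$. By
\eqref{eq:inv} it suffices to minimise over $H$.

By Lemma \ref{lem:Phi}, the jump path and its cost are continuous in
$(t,x,\xi,\xi',h)$. It remains to apply the measurable maximum theorem
\cite[Theorem 18.19]{AB}: a continuous function on the product of a metric space
and a compact metric space has a minimiser in the second variable that is a Borel
function of the first.
\end{proof}

\subsection{Parametrised controls and their rewards}

\begin{definition}\label{def:par}
For a flow $\mu$, the set $\bar\cA(\mu)$ of parametrisations consists of the laws
of continuous processes $(\bar Z,\bar r)=(\bar X,\bar\xi,\bar r)$ with
$\E\|\bar Z\|^2<\infty$, on a probability space with a filtration
$(\mathcal F_t)_{t\le T}$ and a Brownian motion $W$, such that
$(\bar r,\bar\xi)$ is a control curve, the stopped path
$(\bar Z,\bar r)_{\cdot\wedge r_t}$ is $\mathcal F_t$-measurable for every $t$,
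and
\begin{equation}\label{eq:barX}
\bar X_u=L_{\bar r_u}+\int_0^u\gamma(\bar r_v,\bar Z_v)\,d\bar\xi_v,
\qquad u\in[0,1].
\end{equation}
Here $L$ is given by \eqref{eq:L} with $Z=\cS(\bar Z,\bar r)$. The reward of
$\nu\in\bar\cA(\mu)$ is $\bar J(\mu,\nu):=\E^\nu[F^\mu]\in[-\infty,\infty)$, where
\[
F^\mu:=g(\mu_T,Z_T)+\int_0^Tf(t,\mu_t,Z_t)\,dt
-\int_0^1c(\bar r_u,\bar Z_u)\,d\bar\xi_u .
\]
\end{definition}

\begin{remark}
This agrees with \cite[Section 3.2]{DH}. There the terms with $b$, $f$ and
$\sigma$ are written as integrals against $d\bar r_u$ and $dW_{\bar r_u}$. Since
$\bar Z_u=Z_{\bar r_u}$ for $d\bar r$-almost every $u$, the substitution
$t=\bar r_u$ turns them into ours \cite[Chapter V, \S1]{RY}. The filtration in
\cite{DH} is $\mathcal F^W_t\vee\mathcal F^{\bar X,\bar\xi,\bar r}_{r_t}$. As $r$
is strictly increasing, it has the same usual augmentation as the filtration
generated by the stopped paths. Finally, \cite{DH} restricts $\cS$ to paths with
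$\bar X$ monotone on every $I_t$. Under their condition (A3) this holds for all
parametrisations, by \eqref{eq:barX}.
\end{remark}

\begin{proposition}\label{prop:transfer}
Let Assumption \ref{B} hold and let $\mu$ be a flow.
\begin{enumerate}[label=(\roman*)]
\item If $\nu\in\bar\cA(\mu)$, then $\cS\#\nu\in\cA(\mu)$ and
$\bar J(\mu,\nu)\le J(\mu,\cS\#\nu)$.
\item If $\eta\in\cA(\mu)$, there is $\nu\in\bar\cA(\mu)$ with $\cS\#\nu=\eta$ and
$\bar J(\mu,\nu)=J(\mu,\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $L\circ\bar r$ is constant on $I_s$. By \eqref{eq:barX}, the
restriction of $\bar Z$ to $I_s$ is therefore, up to an affine change of
parameter, a jump path for $(s,Z_{s-},\xi_s)$. Thus
\begin{equation}\label{eq:onI}
\int_{I_s}\gamma(s,\bar Z)\,d\bar\xi=\psi(s,Z_{s-},\xi_s)-X_{s-},\qquad
\int_{I_s}c(s,\bar Z)\,d\bar\xi\ge C_{D^0}(s,Z_{s-},\xi_s).
\end{equation}
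By \eqref{eq:split}, the first relation turns \eqref{eq:barX} at $u=r_t$ into
\eqref{eq:X}, and the second gives the inequality between the rewards.

(ii) Realise $\eta$ as in Definition \ref{def:control} and put
\[
\theta_t:=\frac{t+|\xi_t|_1}{1+t+|\xi_t|_1},\qquad\theta_{0-}:=0 .
\]
The intervals $[\theta_{t-},\theta_t]$, $t\in[0,T]$, partition $[0,\theta_T]$. On
$[\theta_{t-},\theta_t]$ set $\bar r:=t$ and let $\bar Z$ be the minimiser of
Lemma \ref{lem:select} for $(t,Z_{t-},\xi_t)$, rescaled affinely. It leads from
$Z_{t-}$ to $Z_t$ by Assumption \ref{B}, and it is constant if the interval is a
point. Extend $(\bar Z,\bar r)$ constantly to $[\theta_T,1]$.

The components of $(\bar r,\bar\xi)$ are non-decreasing and their ranges are
intervals, so $(\bar r,\bar\xi)$ is a control curve. The path $\bar Z$ is bounded
and Borel, with $\bar Z_{r_t}=Z_t$. Moreover, $(\bar Z,\bar r)_{\cdot\wedge r_t}$
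is a measurable function of $(Z_s)_{s\le t}$, because the minimiser is Borel.

Both relations in \eqref{eq:onI} now hold with equality. By \eqref{eq:split} and
\eqref{eq:X}, we obtain \eqref{eq:barX} at $u=r_t$, and then on all of $I_t$ by
\eqref{eq:jump}. In particular $\bar X$ is continuous. The law $\nu$ of
$(\bar Z,\bar r)$ thus belongs to $\bar\cA(\mu)$, and \eqref{eq:split} shows that
the rewards agree.
\end{proof}

\section{MFGs of parametrisations}\label{sec:mfg}

A law $\nu$ is a \emph{Nash equilibrium of the MFG of parametrisations} if, with
$\mu:=\cS\#\nu\in\cP_2(D^0)$,
\begin{equation}\label{eq:gamepar}
\nu\in\bar\cA(\mu)\qquad\text{and}\qquad\bar J(\mu,\nu)\ge\bar J(\mu,\nu')\quad
\text{for all }\nu'\in\bar\cA(\mu).
\end{equation}
The next two results contain Theorems 4.1 and 4.2 of \cite{DH}.

\begin{theorem}\label{thm:par}
If Assumptions \ref{A} and \ref{C} hold, then there is a law $\nu$ that satisfies
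\eqref{eq:gamepar}.
\end{theorem}

\begin{theorem}\label{thm:equiv}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold. A law $\mu$ satisfies
\eqref{eq:game} if and only if $\mu=\cS\#\nu$ for some $\nu$ that satisfies
\eqref{eq:gamepar}. For every such $\nu$ we have $\bar J(\mu,\nu)=J(\mu,\mu)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
By Proposition \ref{prop:transfer}, $J(\mu,\cdot)$ and $\bar J(\mu,\cdot)$ have
the same supremum. By part (i), $\cS$ maps maximisers of the latter to maximisers
of the former. By part (ii), every maximiser of the former arises in this way.
\end{proof}

The rest of this section proves Theorem \ref{thm:par}.

\subsection{The problem of the representative player}

We use $L$ instead of the state as a coordinate. Let $\Omega$ be the set of
triples $\omega=(a,L,W)$, where $a=(\bar r,\bar\xi)$ is a control curve and
$(L,W)\in C([0,T];\R^d\times\R^m)$ starts at $(x_{0-},0)$. It is a Polish space
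for the supremum norm, and laws on $\Omega$ carry the weak topology. On $\Omega$
we define
\[
\bar X:=\Phi(a,L\circ\bar r),\qquad Z:=\cS(\bar Z,\bar r),\qquad
\omega^t:=(a_{\cdot\wedge r_t},L_{\cdot\wedge t},W_{\cdot\wedge t}),
\]
and we use the filtration generated by the $\omega^t$. Then \eqref{eq:barX} holds
identically, $\bar Z$ is a continuous function of $\omega$, and
$\bar Z_{\cdot\wedge r_t}$ is a continuous function of $\omega^t$. As $\gamma$ is
bounded, there is a constant $C_0$ with
\begin{equation}\label{eq:Zbound}
|Z_t|^2\le C_0(|L_t|^2+|\xi_T|^2),\qquad\|\bar Z\|^2\le C_0(\|L\|^2+|\xi_T|^2).
\end{equation}
With $V^\mu:=1+\|\mu\|^2+\|L\|^2+|\xi_T|^2$, Assumption \ref{C} then gives
\begin{equation}\label{eq:Fbound}
-CV^\mu-C_2|\xi_T|^p\le F^\mu\le CV^\mu-C_3|\xi_T|^p .
\end{equation}

Let $\cR(\mu)$ be the set of laws $P$ on $\Omega$ under which $W$ is a Brownian
motion, \eqref{eq:L} holds and $\E|\xi_T|^p<\infty$. A \emph{strategy} is a law
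$Q$ of $(a,W)$ with $\E|\xi_T|^p<\infty$ under which $W$ is a Brownian motion for
the filtration generated by $(a_{\cdot\wedge r_t},W_{\cdot\wedge t})$. This notion
does not involve $\mu$. The $(a,W)$-marginal of any $P\in\cR(\mu)$ is a strategy.

\begin{lemma}\label{lem:sde}
For every flow $\mu$ and every strategy $Q$ there is exactly one law
$P(\mu,Q)\in\cR(\mu)$ with marginal $Q$. Under this law, for $q\in\{2,p\}$ and
$s,t\in[0,T]$,
\begin{align}
\E\sup_{v\le t}|L_v|^q&\le C\Big(1+\E|\xi_T|^q+\int_0^t\|\mu_v\|^q\,dv\Big),
\label{eq:mom}\\
\E|L_t-L_s|^p&\le C\big(1+\E|\xi_T|^p+\|\mu\|^p\big)|t-s|^{p/2}.\label{eq:kol}
\end{align}
\end{lemma}

\begin{proof}
We use the following theorem \cite[Chapter V, Theorem 7]{Protter}. Let $Y$ be a
semimartingale, and let $G$ map c\`adl\`ag adapted processes to c\`adl\`ag adapted
processes. Suppose that $|G(L)_t-G(L')_t|\le K_t\sup_{s\le t}|L_s-L'_s|$ for all
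$t$, where $K$ is a finite increasing adapted process. Then
$L=x_{0-}+\int G(L)_-\,dY$ has a unique solution.

For given $a$, equation \eqref{eq:L} with $X_t=\Phi(a,L\circ\bar r)_{r_t}$ is of
this form. We have $Y_t=(t,W_t)$ and, by \eqref{eq:lip}, $K_t=Ce^{C|\xi_t|_1}$.
Hence it has a continuous solution adapted to the filtration of $(a,W)$. This
remains a solution, and so is the only one, in any larger filtration for which $W$
is Brownian. The first assertion follows.

By \eqref{eq:Zbound}, the coefficients in \eqref{eq:L} are bounded by
$C(1+\|\mu_s\|+|L_s|+|\xi_T|)$. The Burkholder--Davis--Gundy and Gronwall
inequalities, applied up to the exit times of $L$ from large balls, give
\eqref{eq:mom}. A second application of the former, on $[s,t]$, gives
\eqref{eq:kol}.
\end{proof}

By \eqref{eq:Zbound}, \eqref{eq:mom} and the uniqueness in Lemma \ref{lem:Phi},
the laws of $(\bar Z,\bar r)$ under $P\in\cR(\mu)$ are exactly the elements of
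$\bar\cA(\mu)$ with $\E|\xi_T|^p<\infty$. All other elements have reward $-\infty$
by Assumption \ref{C}. The player therefore maximises
$\bar J(\mu,P):=\E^P[F^\mu]$ over $\cR(\mu)$.

We next describe $\cR(\mu)$ by linear conditions. Define on $\Omega$
\[
N_t:=\begin{pmatrix}L_t-x_{0-}-\int_0^tb(s,\mu_s,Z_s)\,ds\\W_t\end{pmatrix},\quad
\Sigma_t:=\begin{pmatrix}\sigma(t,\mu_t,Z_t)\\\mathrm{Id}_m\end{pmatrix},\quad
M^\mu_t:=\Big(N_t,\;N_tN_t^\top-\int_0^t\Sigma_s\Sigma_s^\top ds\Big).
\]
The process $M^\mu$ is continuous and adapted, and $\|M^\mu\|\le CV^\mu$. A law
$P$ with $\E^P[\|L\|^p+|\xi_T|^p]<\infty$ belongs to $\cR(\mu)$ if and only if
$M^\mu$ is a martingale. Necessity is clear. Conversely, if $M^\mu$ is a
martingale, then $W$ is Brownian by L\'evy's theorem and $N-\int\Sigma\,dW$ has
zero quadratic variation, which gives \eqref{eq:L}. By dominated convergence, the
martingale property is equivalent to
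\begin{equation}\label{eq:mart}
\E^P\big[(M^\mu_t-M^\mu_s)\varphi(\omega^s)\big]=0
\end{equation}
for all bounded continuous $\varphi$ and all $s<t$ in some dense subset of
$[0,T]$. In particular, $\cR(\mu)$ is convex.

For a law $P$ with $\E^P\|Z\|^2<\infty$, let $\mu^P$ be the flow of the laws of
$Z_t$. For flows, we write $\mu^n\to\mu$ if $\sup_n\|\mu^n\|<\infty$ and
$\cW_2(\mu^n_t,\mu_t)\to0$ for $t=T$ and for almost every $t$.

\begin{lemma}\label{lem:limit}
Let $P^n\to P$ weakly with $\sup_n\E^{P^n}[\|L\|^p+|\xi_T|^p]<\infty$. Then
$\mu^{P^n}\to\mu^P$. If moreover $\mu^n\to\mu$ and $P^n\in\cR(\mu^n)$, then
\[
P\in\cR(\mu)\qquad\text{and}\qquad\limsup_n\bar J(\mu^n,P^n)\le\bar J(\mu,P).
\]
If in addition the law of $\xi_T$ under $P^n$ does not depend on $n$, then
$\bar J(\mu^n,P^n)\to\bar J(\mu,P)$.
\end{lemma}

\begin{proof}
By Skorokhod's theorem, realise the laws by random elements $\omega_n\to\omega$
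a.s. The moment bound passes to $\omega$ by Fatou's lemma, and $\bar Z^n\to\bar Z$
uniformly a.s.\ by Lemma \ref{lem:Phi}.

Every limit point of $r^n_t$ lies in $I_t$, because $\bar r^n(r^n_t)=t$. Hence
$r^n_t\to r_t$ whenever $I_t$ is a point, and also $r^n_T=r_T=1$. Each curve has
only countably many level sets that are not points. By Fubini's theorem there is
thus a deterministic set $\cT\ni T$ of full Lebesgue measure such that
\[
Z^n_t\to Z_t\quad\text{and}\quad\omega_n^t\to\omega^t\qquad
\text{a.s., for every }t\in\cT .
\]
As $\|Z^n\|$ is bounded in $L^p$ and $p>2$, we have $Z^n_t\to Z_t$ in $L^2$ for
these $t$. This proves $\mu^{P^n}\to\mu^P$.

Now let $\mu^n\to\mu$ and $P^n\in\cR(\mu^n)$. Dominated convergence for the
$dt$-integrals and Lemma \ref{lem:Phi} for the cost give, for every $t$,
\[
M^{\mu^n}_t(\omega_n)\to M^\mu_t(\omega)\quad\text{and}\quad
F^{\mu^n}(\omega_n)\to F^\mu(\omega)\qquad\text{a.s.}
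\]
The variables $V^{\mu^n}(\omega_n)$ are bounded in $L^{p/2}$, hence uniformly
integrable. So \eqref{eq:mart} passes to the limit for $s<t$ in $\cT$, and
$P\in\cR(\mu)$. By \eqref{eq:Fbound}, the positive parts of $F^{\mu^n}(\omega_n)$
are uniformly integrable, and Fatou's lemma gives the inequality. If the law of
$\xi^n_T$ is fixed, then the negative parts are uniformly integrable too, and the
rewards converge.
\end{proof}

\subsection{The fixed point}

Call a control curve \emph{normalised} if $|a_u|_1=\min\{u/(1-u),|a_1|_1\}$ for
$u<1$. By monotonicity, such a curve is Lipschitz with constant
$(1+T+|\xi_T|_1)^2$. The normalised curves with $|\xi_T|\le k$ therefore form a
compact set for every $k$.

\begin{lemma}\label{lem:normal}
For every $P\in\cR(\mu)$ there is a law in $\cR(\mu)$ with the same reward under
which $a$ is normalised.
\end{lemma}

\begin{proof}
A control curve $a$ is constant wherever $\theta_u:=|a_u|_1/(1+|a_u|_1)$ is. Hence
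$a=\hat a\circ\theta$, where $\hat a_v$ is the value of $a$ at the first time
$\theta$ reaches $v\wedge\theta_1$. The curve $\hat a$ is normalised. For $t<T$
its clock leaves the level $t$ at $\theta_{r_t}$. By \eqref{eq:inv}, replacing $a$
by $\hat a$ changes neither $Z$ nor the cost, and so neither $M^\mu$ nor $F^\mu$.
The curve $\hat a$ stopped at $\theta_{r_t}$ is a Borel function of
$a_{\cdot\wedge r_t}$. Thus the law of $(\hat a,L,W)$ satisfies \eqref{eq:mart}.
\end{proof}

Let $Q^0$ be the strategy that uses the normalised curve with $\bar\xi\equiv0$,
and set
\[
\cG(\mu):=\big\{P\in\cR(\mu):a\text{ is normalised $P$-a.s.\ and }
\bar J(\mu,P)\ge\bar J(\mu,P(\mu,Q^0))\big\}.
\]
This set contains $P(\mu,Q^0)$ and, by Lemma \ref{lem:normal}, a maximising
sequence for $\bar J(\mu,\cdot)$ on $\cR(\mu)$.

\begin{lemma}\label{lem:K}
There is a non-empty compact convex set $\cK$ of laws on $\Omega$ such that
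$\sup_{P\in\cK}\E^P[\|L\|^p+|\xi_T|^p]<\infty$ and $\cG(\mu^P)\subseteq\cK$ for
all $P\in\cK$.
\end{lemma}

\begin{proof}
For $\lambda,R\ge1$, to be chosen, let $\cM$ be the set of flows with
$\|\mu_t\|^2\le Re^{\lambda t}$ for all $t$, and put $\Lambda:=Re^{\lambda T}$.
The constants below do not depend on $\lambda$ or $R$.

Let $\mu\in\cM$, $P\in\cG(\mu)$ and $\alpha:=\E^P|\xi_T|^p<\infty$. By
\eqref{eq:Fbound} and \eqref{eq:mom} with $q=2$,
\[
-C\Lambda\le\bar J(\mu,P(\mu,Q^0))\le\bar J(\mu,P)
\le C(\Lambda+\alpha^{2/p})-C_3\alpha .
\]
Since $p>2$, Young's inequality gives $\alpha\le C\Lambda$. Using \eqref{eq:mom}
again, we find a constant $C_*\ge1$ with
\[
C_0\,\E^P\big[|L_t|^2+|\xi_T|^2\big]
\le C_*\Big(\Lambda^{2/p}+\frac{Re^{\lambda t}}{\lambda}\Big).
\]
Choose $\lambda:=2C_*$, and then $R$ so large that
$C_*(Re^{\lambda T})^{2/p}\le R/2$. Together with \eqref{eq:mom} for $q=p$, this
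shows that every $P\in\cG:=\bigcup_{\mu\in\cM}\cG(\mu)$ satisfies
\begin{equation}\label{eq:K}
C_0\,\E^P\big[|L_t|^2+|\xi_T|^2\big]\le Re^{\lambda t}\quad\text{for all }t,
\qquad\E^P\big[\|L\|^p+|\xi_T|^p\big]\le C\Lambda^{p/2}.
\end{equation}

The set $\cG$ is tight. For $a$ this follows from the normalisation and the bound
on $\alpha$. For $L$ it follows from \eqref{eq:kol} and Kolmogorov's criterion,
and the law of $W$ is fixed. Let $\cK$ be the closed convex hull of $\cG$.
Tightness and the bounds \eqref{eq:K} are preserved by mixtures and weak limits.
Hence $\cK$ is compact, and \eqref{eq:Zbound} gives $\mu^P\in\cM$ for every
$P\in\cK$. Therefore $\cG(\mu^P)\subseteq\cG\subseteq\cK$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} states that a
correspondence from a non-empty compact convex subset of a locally convex
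Hausdorff space to itself has a fixed point, provided that its graph is closed and
its values are non-empty and convex. We regard $\cK$ as a subset of the finite
signed measures on $\Omega$ with the weak topology, and consider
\[
B(P):=\cK\cap\operatorname*{arg\,max}_{P'\in\cR(\mu^P)}\bar J(\mu^P,P'),
\qquad P\in\cK .
\]

\textbf{Step 1. \emph{The values.}} The set $B(P)$ is convex, because $\cK$ and
$\cR(\mu^P)$ are convex and the reward is affine. A maximising sequence in
$\cG(\mu^P)\subseteq\cK$ has a limit point, which belongs to $B(P)$ by Lemma
\ref{lem:limit}.

\textbf{Step 2. \emph{The graph.}} As $\cK$ is metrisable, it suffices to consider
sequences. Let $P_n\to P$ and $P'_n\to P'$ in $\cK$ with $P'_n\in B(P_n)$. By
Lemma \ref{lem:limit}, $\mu^n:=\mu^{P_n}\to\mu:=\mu^P$ and $P'\in\cR(\mu)$.

Let $Q$ be any strategy. By \eqref{eq:mom} and \eqref{eq:kol}, the laws
$P(\mu^n,Q)$ are tight and satisfy the moment bound of Lemma \ref{lem:limit}.
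Every limit point thus lies in $\cR(\mu)$ and has marginal $Q$, so it equals
$P(\mu,Q)$. Hence $P(\mu^n,Q)\to P(\mu,Q)$. The law of $\xi_T$ is fixed along this
sequence. Lemma \ref{lem:limit} and the optimality of $P'_n$ now give
\[
\bar J(\mu,P')\ge\limsup_n\bar J(\mu^n,P'_n)\ge\lim_n\bar J(\mu^n,P(\mu^n,Q))
=\bar J(\mu,P(\mu,Q)).
\]
Every element of $\cR(\mu)$ has the form $P(\mu,Q)$, so $P'\in B(P)$.

\textbf{Step 3. \emph{The equilibrium.}} Let $P\in B(P)$ be a fixed point and let
$\nu$ be the law of $(\bar Z,\bar r)$ under $P$. The flow of $\cS\#\nu$ is
$\mu^P$, and $P$ maximises $\bar J(\mu^P,\cdot)$ over $\cR(\mu^P)$. By the
observation after Lemma \ref{lem:sde}, $\nu$ satisfies \eqref{eq:gamepar}.
\end{proof}

\section{Conclusion}\label{sec:end}

The existence theorems of \cite{DH} follow from one fixed point argument on a
space of continuous paths. Path-independence enters only in Proposition
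\ref{prop:transfer}. Monotonicity of the state during jumps does not enter at all.
For example, $d=l=1$ and $\gamma(t,x,\xi)=\cos\xi$ satisfy our conditions on
$\gamma$ but violate condition (A3) of \cite{DH}.

Denkert and Horst also show that $\cA(\mu)$ is the weak $M_1$ closure of the
continuous controls, and that \eqref{eq:J} is the upper limit of their rewards
\cite[Proposition 2.6 and Theorem 3.10]{DH}. These results motivate the definition
of the game. We have neither used nor reproved them. Like \cite{DH}, we obtain
equilibria in the weak formulation and make no claim about uniqueness.

\end{document}
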